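# The critical rate for monotonicity of the irreversible investment exercise boundary in a capacity expansion problem with scrap value

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the investment exercise boundary $\hat y$ of a finite horizon capacity expansion problem with scrap value must be monotone. The model is that of Chiarolla (2022), with deterministic continuous coefficients and non-zero volatility. There $\hat y$ is stated to be non-increasing under conditions that leave the wage path free. We show that this statement fails and find a sharp substitute. Let the depreciation rate $\mu_C$ and the volatility $\sigma$ be constant, the marginal scrap value convex and the user cost of capital non-positive. Then $\hat y$ is non-increasing if the discounted marginal profit, net of the user cost, grows at a rate at most $\Lambda$. Here $\Lambda=\mu_C-\sigma^2$ if $\mu_C\le\frac32\sigma^2$, and $\Lambda=(\mu_C-\sigma^2/2)^2/(2\sigma^2)$ otherwise. Every larger rate gives a counterexample for a suitable horizon and scrap value. Without a growth restriction the shape of $\hat y$ is arbitrary away from the horizon. For separable technologies with zero user cost, enough labour supply and a smooth, strictly concave scrap value, every positive curve with modulus of continuity $\sqrt\delta\,\omega(\delta)$, $\omega$ a Dini function, is the boundary for some continuous wage. Among concave moduli the Dini condition cannot be weakened.

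## 1 Introduction

This paper concerns the shape of the curve at which a firm invests, when investment is irreversible and the plant is sold at a terminal time $T$. The firm keeps its capacity above a boundary $\hat y(t)$. One expects $\hat y$ to decrease, since a unit installed later has less time to pay for itself. We find exactly how fast profitability may grow before this expectation fails, and we show what can happen beyond that rate.

The boundary comes from an optimal stopping problem associated with the control problem (cf. [2]). Its monotonicity was proved in [7] for constant coefficients and an additive production function, under further conditions on the scrap value. In [6] it was identified, in the absence of scrap value, with the solution of the Bank and El Karoui representation problem [3]. Chiarolla [5] treats a time-inhomogeneous model with wage $w$, interest rate $r$, reduced production function $\tilde R$, scrap value $G$ and conversion factor $f_C$. She introduces the conditions

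$$
\tilde R_C \text{ and } G' \text{ convex in } C,\qquad \sigma^2\le\mu_C,\qquad \bar\mu\le -f_C'/f_C, \tag{1.1}
$$

where $\bar\mu$ is the sum of the depreciation and discount rates. The last condition says that the user cost of capital is non-positive. Theorem 4.3(i) of [5] states that, for deterministic coefficients, (1.1) makes $\hat y$ non-increasing for all admissible $w$ and $r$.

The decisive quantity turns out to be the cost of waiting $h(t,y)$, that is, the discounted marginal profit net of the user cost. Its growth rate must be compared with

$$
\Lambda:=\begin{cases}\mu_C-\sigma^2, & \mu_C\le\frac32\sigma^2,\\[2pt] \dfrac{(\mu_C-\sigma^2/2)^2}{2\sigma^2}, & \mu_C\ge\frac32\sigma^2.\end{cases} \tag{1.2}
$$

For constant $\mu_C$ and $\sigma>0$ the results are as follows.

1. If $G'$ is convex, $(1.1)_3$ holds and $e^{-\Lambda t}h$ is non-increasing in $t$, then $\hat y$ is non-increasing. A version holds for time dependent coefficients with $\mu_C/\sigma^2$ non-increasing (Theorem 3.3).
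2. No larger number can replace $\Lambda$ (Theorem 4.2). In particular, exponentially falling wages give a counterexample to Theorem 4.3(i) of [5]. For the separable technologies with zero user cost of Assumption-[S] below, we also find the exact maximal rate at which $\hat y$ can rise.
3. For these technologies and a smooth, strictly concave scrap value with $G'$ convex, a continuous wage can produce any positive curve on $[0,T_1]$, $T_1<T$, that satisfies a Dini condition of order $1/2$ (Theorem 5.2). This includes every positive curve that is Hölder with exponent above $1/2$. The condition is sharp among concave moduli (Theorem 5.3).

The monotonicity results in [7], [10], [13] show that the value function is monotone in time. Here a comparison of the problem with its time shift would require a cost of waiting that does not grow. We compare instead the steepness of the value function with that of stationary solutions. Steepness comparisons go back to Kolmogorov, Petrovskii and Piskunov [11], and the two regimes in (1.2) resemble the selection of front speeds by initial data in [4]. Counting sign changes is also classical (cf. [1], and [9] for free boundaries). The additional point, Lemma 3.1, is that the comparison survives when the stationary solutions change with time.

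The closest earlier work to the third result is by Kruse and Strack [12]. They implement a very general barrier by adding to the payoff a function of time, which in our model would change the price of capital. We keep that price fixed, so that $(1.1)_3$ is preserved, and use only a positive continuous wage. This is why a regularity threshold appears. The proof uses the integral equation of [6], [12], a time reversal of the kind used in [8], and the classical Volterra equation for first passage densities (cf. [14]). The Dini integral is familiar from Brownian motion with a moving boundary (cf. [16]).

Section 2 describes the model. Section 3 proves monotonicity up to the critical rate, and Section 4 shows that the rate is sharp. Section 5 constructs wages for a prescribed boundary. Appendix A proves the two classical tools of Section 5 in the form needed there.

## 2 The Model

We follow [5]. A firm with capacity $C$ hires labour $L\in[0,\kappa_L]$ and borrows operating capital $K\in[0,\kappa_K]$. Its best profit rate is $\tilde R(C,w,r):=\max_{L,K}[R(C,L,K)-wL-rK]$. Under a non-decreasing cumulative investment $\nu$, capacity evolves as

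$$dC=C[-\mu_C\,dt+\sigma_C^\top dW]+f_C\,d\nu .$$

The firm maximizes expected profits plus the scrap value $G(C(T))$, net of investment, all discounted at rate $\mu_F$. Set $\sigma:=\|\sigma_C\|$, $\bar\mu:=\mu_C+\mu_F$ and $m:=\mu_C-\sigma^2/2$. The letter $\kappa$ denotes constants that may change from line to line. Throughout we make

**Assumption-[A]**

- (i) $\mu_C,\mu_F\ge0$ and $\sigma,w,r,f_C>0$ are deterministic and continuous on $[0,T]$, and $f_C\in C^1$;
- (ii) $\tilde R_C(y,w(t),r(t))$ is continuous, positive, strictly decreasing in $y$ and at most $\kappa(1+1/y)$;
- (iii) $G'$ is continuous, non-negative and non-increasing on $[0,\infty)$, and $G'(0)f_C(T)\le1$.

Let $B$ be a scalar Brownian motion and let $d\log Y_s=-m\,ds+\sigma\,dB_s$, $Y_t=y$. The shadow value of installed capital is (cf. [5], Appendix A)

$$
v(t,y)=\inf_{t\le\tau\le T}E\Big\{\int_t^\tau e^{-\int_t^s\bar\mu}\tilde R_C(Y_s,w(s),r(s))\,ds+e^{-\int_t^\tau\bar\mu}\Big[\frac{\mathbf 1_{\{\tau<T\}}}{f_C(\tau)}+G'(Y_T)\mathbf 1_{\{\tau=T\}}\Big]\Big\}.
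$$

For $t<T$ the investment exercise boundary is $\hat y(t):=\sup\{y>0: v(t,y)=1/f_C(t)\}$, with $\sup\emptyset=0$. All our proofs start from this definition.

Put $D(t):=e^{\int_t^T\bar\mu}$ and

$$
u:=D\Big(\frac1{f_C}-v\Big),\qquad h(t,y):=D(t)\tilde R_C(y,w(t),r(t))+\Big(\frac D{f_C}\Big)'(t),\qquad g:=\frac1{f_C(T)}-G'.
$$

Writing $D/f_C$ as the integral of its derivative gives

$$
u(t,y)=\sup_{t\le\tau\le T}E\Big\{g(Y_T)\mathbf 1_{\{\tau=T\}}-\int_t^\tau h(s,Y_s)\,ds\Big\}. \tag{2.1}
$$

The function $g$ is bounded, non-negative and non-decreasing. It is concave when $G'$ is convex. Condition $(1.1)_3$ means $(D/f_C)'\ge0$, so it implies $h>0$.

We use the standard facts of optimal stopping (cf. [15], Chapter I). The function $u\ge0$ is bounded and continuous, with $u(T,\cdot)=g$. In (2.1) one may replace $T$ and $g$ by any $S\in(t,T]$ and $u(S,\cdot)$. The time $\hat\tau:=\inf\{s\ge t:u(s,Y_s)=0\}\wedge T$ is optimal, and

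$$
M_s:=u(s,Y_s)-\int_t^s h(s',Y_{s'})\,ds' \quad\text{is a supermartingale, and a martingale up to }\hat\tau. \tag{2.2}
$$

Using one stopping time for two initial points shows that $u(t,\cdot)$ is non-decreasing. For $t<T$ it is strictly increasing where it is positive. Hence $u(t,y)=0$ exactly when $y\le\hat y(t)$.

Our examples satisfy the further

**Assumption-[S]**

- (i) $\mu_C$, $\mu_F>0$, $\sigma$ and $r$ are constant, and $f_C(t)=f_C(T)e^{\bar\mu(T-t)}$;
- (ii) $\tilde R_C(y,w,r)=w^{-\alpha}\phi(y)$ for the wages considered, with $\alpha>0$;
- (iii) $\phi$ is positive, convex and $C^1$, and $y^\gamma\phi(y)$ is bounded and non-increasing for some $\gamma\in(0,1)$.

Then $(1.1)_3$ holds with equality and

$$
h(t,y)=a(t)\phi(y),\qquad a(t):=e^{\bar\mu(T-t)}w(t)^{-\alpha}. \tag{2.3}
$$

So choosing a wage amounts to choosing a positive continuous function $a$.

**Remark 2.1.** Points (ii) and (iii) hold for a Cobb–Douglas function with decreasing returns and unlimited inputs. An example with limited inputs, as [5] requires, is

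$$
R(C,L,K)=2\sqrt{\Phi(C)L}+2\sqrt K,\qquad \Phi(C)=\frac{\sqrt C}{1+\sqrt C}. \tag{2.4}
$$

If $\kappa_L\ge(\min w)^{-2}$, the optimal labour is $\Phi(C)/w^2$. Hence $\tilde R_C=w^{-1}\phi$ with $\phi(y)=\frac12y^{-1/2}(1+\sqrt y)^{-2}$, and $\gamma=1/2$. The function $R$ is continuous and non-negative on $\mathbb R^3_+$. In the interior it is smooth, strictly concave and strictly increasing, and $R_C\to0$ as $C\to\infty$. Also $\phi(0+)=\infty$. Thus (2.4) meets the assumptions on production in [5]. Whenever we use it, $\kappa_L$ is chosen after the wage.

## 3 Monotonicity up to the critical rate

In this section $h>0$ and $g$ is concave. Set

$$
\theta:=\frac{\mu_C}{\sigma^2}-\frac12,\qquad q_+:=\theta\vee1,\qquad q_-:=2\theta-q_+ .
$$

Both $q_+$ and $q_-$ are non-decreasing in $\theta$, and (1.2) reads $\Lambda=\frac12\sigma^2q_+q_-$. These quantities may depend on $t$. Define

$$
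\mathcal E(t):=e^{\int_0^t\Lambda},\qquad F(t,x):=\frac{u(t,e^x)}{\mathcal E(t)},\qquad H(t,x):=\frac{h(t,e^x)}{\sigma^2(t)\mathcal E(t)}.
$$

The process $X:=\log Y$ satisfies $dX=-\theta\sigma^2ds+\sigma\,dB$.

A *pair* $\pi=(\theta,H)$ consists of a number and a positive, continuous, non-increasing function on $\mathbb R$. Pairs are ordered componentwise. The data at time $t$ give the pair $\pi(t):=(\theta(t),H(t,\cdot))$. To a pair we attach the operator

$$\mathcal A_\pi:=\tfrac12(\partial-q_+)(\partial-q_-)=\tfrac12\partial^2-\theta\partial+\tfrac12q_+q_-.$$

The stationary solution with boundary $\xi\in\mathbb R$ is zero for $x\le\xi$, and for $x>\xi$ it is

$$
\Sigma^\pi_\xi(x):=\int_\xi^x\Gamma(x-z)H(z)\,dz,\qquad \Gamma(z):=2\int_0^z e^{q_+z'+q_-(z-z')}dz'. \tag{3.1}
$$

Since $\Gamma(0)=0$ and $(\partial-q_\pm)\Gamma=2e^{q_\mp z}$, this is a $C^1$ function with

$$
\mathcal A_\pi\Sigma^\pi_\xi=H\mathbf 1_{\{x>\xi\}}\quad(x\ne\xi),\qquad (\partial-q_\pm)\Sigma^\pi_\xi\ge0. \tag{3.2}
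$$

As $\Gamma$ is increasing, $\Sigma^\pi_\xi(x)$ increases continuously to $\infty$ when $\xi\downarrow-\infty$.

We call a function $f\ge0$ *$\pi$-flat* if, for all $\xi$ and $x_1$,

$$
f(x_1)<\Sigma^\pi_\xi(x_1)\quad\Longrightarrow\quad f\le\Sigma^\pi_\xi\ \text{ on }[x_1,\infty).
$$

This property is preserved under pointwise limits.

**Lemma 3.1.** *If $\pi\le\tilde\pi$, then $\Sigma^\pi_\xi\le\Sigma^{\tilde\pi}_\xi$ for every $\xi$, and every $\pi$-flat function is $\tilde\pi$-flat.*

**Proof:** The first claim is clear from (3.1). Write $\tilde\Sigma:=\Sigma^{\tilde\pi}_{\tilde\xi}$ and $d_\pm:=\tilde q_\pm-q_\pm\ge0$. By (3.2), on $(\tilde\xi,\infty)$,

$$
2\mathcal A_\pi\tilde\Sigma=2\tilde H+d_+(\partial-\tilde q_-)\tilde\Sigma+d_-(\partial-\tilde q_+)\tilde\Sigma+d_+d_-\tilde\Sigma\ \ge\ 2H. \tag{3.3}
$$

Let $f$ be $\pi$-flat and $f(x_1)<\tilde\Sigma(x_1)$. Then $x_1>\tilde\xi$. Choose $\xi\le\tilde\xi$ with $\Sigma^\pi_\xi(x_1)=\tilde\Sigma(x_1)$. Flatness gives $f\le\Sigma^\pi_\xi$ on $[x_1,\infty)$. It remains to show that $\Delta:=\tilde\Sigma-\Sigma^\pi_\xi\ge0$ there.

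By (3.3), $e^{-q_-x}(\partial-q_+)\Delta$ is non-decreasing on $(\tilde\xi,\infty)$. It has the sign of $(e^{-q_+x}\Delta)'$. Since $\Delta(\tilde\xi)\le0=\Delta(x_1)$, this derivative is non-negative at some point of $(\tilde\xi,x_1)$. It is therefore non-negative on $[x_1,\infty)$, and so is $\Delta$. $\Box$

**Lemma 3.2.** *Suppose that $\pi(t)$ equals a fixed pair $\pi$ on $[t_1,t_2)$.*

- (i) *If $F(t_2,\cdot)\le\Sigma^\pi_\xi$, then $F(t_1,\cdot)\le\Sigma^\pi_\xi$.*
- (ii) *If $F(t_2,\cdot)$ is $\pi$-flat, then so is $F(t_1,\cdot)$.*

**Proof:** Fix $\xi$, put $\Delta:=F-\Sigma^\pi_\xi$, and start $X$ from $x$ at time $t_1$. The function $\Sigma^\pi_\xi$ and its derivative grow at most exponentially. Itô's formula and (3.2) give

$$
\mathcal D_s:=\mathcal E(s)\Delta(s,X_s)=M_s+\int_{t_1}^s h(s',Y_{s'})\mathbf 1_{\{X_{s'}\le\xi\}}\,ds'+\text{a martingale}.
$$

Stop $\mathcal D$ at its first zero or at $t_2$, whichever comes first.

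If $\Delta(t_1,x)>0$, then $u>0$ before the stop, so the stopped process is a submartingale by (2.2). Its final value has positive mean. Hence, with positive probability, $\mathcal D>0$ on all of $[t_1,t_2]$. This proves (i).

If $\Delta(t_1,x)<0$, then $\Sigma^\pi_\xi(X)>0$, and so $X>\xi$, before the stop. The stopped process is now a supermartingale. Hence, with positive probability, $\mathcal D<0$ on all of $[t_1,t_2]$.

Suppose that $\Delta(t_1,x_1)<0<\Delta(t_1,x_2)$ with $x_1<x_2$. We have found two continuous paths on $[t_1,t_2]$, starting from $x_1$ and $x_2$, along which $\Delta$ stays negative and positive respectively. They cannot meet. Their end points show that $F(t_2,\cdot)$ is not $\pi$-flat, which proves (ii). $\Box$

**Theorem 3.3.** *Under Assumption-[A], let $G'$ be convex, $\bar\mu\le-f_C'/f_C$, and $\mu_C/\sigma^2$ non-increasing. If*

$$
t\mapsto\sigma^{-2}(t)\,e^{-\int_0^t\Lambda}\,h(t,y)\quad\text{is non-increasing for every }y>0, \tag{3.4}
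$$

*then $\hat y$ is non-increasing on $[0,T)$.*

**Proof:** The hypotheses say that $\pi(t)$ is non-increasing in $t$.

We approximate the problem on a time interval as follows. Take a partition and replace $\pi(t)$ on each cell by its value at the left end point. Keep $\sigma$ and the terminal value of $F$, and recompute $\Lambda$, $\mathcal E$, $X$ and $h=\sigma^2\mathcal EH$. Lemma 3.2 applies on each cell.

As the mesh tends to zero, the new process differs from $X$ by a deterministic function that tends to zero uniformly. The new costs converge locally uniformly and are bounded by $\kappa(1+e^{-x})$. By dominated convergence the payoffs in (2.1) converge uniformly in $\tau$. So the values converge pointwise.

Fix $t_0<t_1<T$. Since $g$ is concave and $g(0)\ge0$, the function $e^{-x}F(T,x)$ is non-increasing. By (3.2) and $q_+\ge1$, every $e^{-x}\Sigma^\pi_\xi(x)$ is non-decreasing. Hence $F(T,\cdot)$ is flat for every pair. Go backwards through a partition of $[t_1,T]$, applying Lemma 3.2(ii) on the cells and Lemma 3.1 at the nodes. In the limit, $F(t_1,\cdot)$ is $\pi(t_1)$-flat.

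Now let $F(t_1,x_1)=0$ and $\xi<x_1$. Then $F(t_1,\cdot)\le\Sigma_\xi^{\pi(t_1)}$ on $[x_1,\infty)$ by flatness. The same holds on $(-\infty,x_1]$, where $F(t_1,\cdot)$ vanishes. Go backwards through a partition of $[t_0,t_1]$, using Lemma 3.2(i) and the first claim of Lemma 3.1. In the limit, $F(t_0,\cdot)\le\Sigma_\xi^{\pi(t_0)}$, so $F(t_0,\xi)=0$. Therefore $\hat y(t_0)\ge\hat y(t_1)$. $\Box$

Neither the convexity of $\tilde R_C$ nor $\sigma^2\le\mu_C$ was used. The latter condition just means $\Lambda\ge0$.

Faster growth of $h$ still limits the rise of the boundary. For constant coefficients and $c\ge0$, let $\Lambda_c$ be the number (1.2) with $\mu_C+c$ in place of $\mu_C$.

**Corollary 3.4.** *Under Assumption-[A], let $\mu_C,\sigma$ be constant, $G'$ convex and $\bar\mu\le-f_C'/f_C$. Suppose that $e^{-\lambda t}y^\gamma h(t,y)$ is non-increasing in $t$ and in $y$, for some $\lambda\in\mathbb R$ and $\gamma\ge0$. If $c\ge0$ and $\lambda\le\Lambda_c+\gamma c$, then $e^{-ct}\hat y(t)$ is non-increasing.*

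**Proof:** In terms of $e^{-cs}Y_s$, problem (2.1) has data $\mu_C+c$, $h(t,e^{ct}y)$ and $g(e^{cT}y)$. Its boundary is $e^{-ct}\hat y(t)$. The proof of Theorem 3.3 applies to it, because

$$
e^{-\Lambda_ct}h(t,e^{ct}y)=e^{(\lambda-\Lambda_c-\gamma c)t}\,y^{-\gamma}\,\big[e^{-\lambda t}(e^{ct}y)^\gamma h(t,e^{ct}y)\big]
$$

is non-increasing in $t$. $\Box$

## 4 The case of faster growth

From now on $\mu_C$ and $\sigma$ are constant. We first need a lower bound on $\hat y$ that does not rely on monotonicity.

**Lemma 4.1.** *Let $0<\delta\le T-t\le\ell$ and $g(y)\le\kappa_0(1+y)$. Suppose that $h(s,y)\ge\eta(y)$ for $s\in[t,T]$, where $\eta\ge0$ is decreasing and $\eta(0+)=\infty$. Then $\hat y(t)\ge y_0$, where $y_0>0$ depends only on $\mu_C,\sigma,\delta,\ell,\kappa_0,\eta$.*

**Proof:** For $s\in[t,T]$ and $y\le1$ we have $u(s,y)\le E\{g(Y_T)\}\le\kappa_1$. Suppose that $u(t,y)>0$ with $y\le1/e$. Let $Z_s:=\log(Y_s/y)$, and let $\tau$ be the minimum of $\hat\tau$ and the first time that $|Z|=1$. Since $u(\tau,Y_\tau)=0$ unless $\tau=T$ or $|Z_\tau|=1$,

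$$u(\tau,Y_\tau)\le\frac{\kappa_1}{1\wedge\delta}\,(\tau-t+Z_\tau^2).$$

Itô's formula and (2.2) give

$$
0<u(t,y)\le\Big[\frac{\kappa_1(1+\sigma^2+2|m|)}{1\wedge\delta}-\eta(ey)\Big]E\{\tau-t\}.
$$

This is impossible for small $y$. $\Box$

**Theorem 4.2.** *Under Assumption-[S], let $c\ge0$ and $\lambda>\Lambda_c+\gamma c$. Take the wage $w(t)=e^{(\lambda+\bar\mu)(T-t)/\alpha}$, so that $h=e^{-\lambda(T-t)}\phi$. Take also*

$$
f_C(T)=1/n,\qquad G(C)=n^2\log(1+C/n). \tag{4.1}
$$

*Then, for every large $T$ and every $n\ge n(T)$,*

$$
\hat y(T-1)>e^{c(T-1)}\,\hat y(0). \tag{4.2}
$$

*If $\mu_C+c\ge\frac32\sigma^2$, then (4.2) holds for large $T$ with any fixed $f_C(T)$ and $G$ that satisfy Assumption-[A] and $g\not\equiv0$.*

**Proof:** For (4.1) the function $g$ is $g_n(y)=ny/(n+y)$, which increases to $y$ as $n\to\infty$. By Lemma 4.1, $\hat y(T-1)\ge y_0>0$ with $y_0$ independent of $T$ and $n$. The same is true for a fixed $g$.

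Choose $c'>c$ with $\lambda':=\lambda-\gamma c'>\Lambda_{c'}$, and put $m':=m+c'$. It suffices to prove $\hat y(0)\le\kappa e^{-c'T}$ with $\kappa$ independent of $T$. We construct an open interval $I\subset(0,\infty)$, a number $\rho\le\lambda'$ and a function $\chi>0$ on $I$, vanishing at the finite end points of $I$, such that

$$
\tfrac12\sigma^2\chi''-m'\chi'+\rho\chi\ge\varepsilon>0\quad\text{on }I. \tag{4.3}
$$

*Case $m'\ge\sigma^2$.* This case occurs whenever $\mu_C+c\ge\frac32\sigma^2$. Here $\Lambda_{c'}=m'^2/(2\sigma^2)$. Let $\rho:=\lambda'$ and define $k>0$ by $2\sigma^2k^2=\lambda'-\Lambda_{c'}$. Take

$$I:=(0,\pi/k),\qquad\chi(z):=\varepsilon_0\,e^{m'z/\sigma^2}\sin^2(kz).$$

The left side of (4.3) equals $\varepsilon_0\sigma^2k^2e^{m'z/\sigma^2}$. Let $\bar g$ be the fixed function $g$, or $g_1$ in the case of (4.1). Choose $\varepsilon_0>0$ so small that $\max\chi<\bar g(\infty)$.

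*Case $m'<\sigma^2$.* Let $\rho:=\Lambda_{c'}=m'-\sigma^2/2$. The polynomial $P(q):=\frac12\sigma^2q^2-m'q+\rho$ has $P(1)=0<P'(1)$. So $P(q)<0$ for some $q\in(0,1)$. Take

$$I:=(0,\infty),\qquad\chi(z):=e^z-e^{qz},\qquad\bar g(y):=y.$$

The left side of (4.3) equals $-P(q)e^{qz}$.

In both cases $\chi(z)\le\bar g(e^{z+x_0})$ on $I$ for all large $x_0$. The process $Z_s:=\log Y_s+c'(T-s)-x_0$ has drift $-m'$. Since $\phi(y)\le\kappa y^{-\gamma}$, we can fix such an $x_0$, independently of $T$, for which

$$
h(s,Y_s)\le\kappa e^{-\gamma x_0}e^{-\lambda'(T-s)}\le\varepsilon e^{-\rho(T-s)}\qquad\text{whenever }Z_s\ge0 .
$$

Fix $Z_0=z_0\in I$, and let $\tau$ be the minimum of $T$ and the exit time of $Z$ from $I$. By (4.3), $e^{-\rho(T-s)}\chi(Z_s)-\int_0^sh$ is a submartingale up to $\tau$. Therefore

$$
E\Big\{\bar g(Y_T)\mathbf 1_{\{\tau=T\}}-\int_0^\tau h(s,Y_s)\,ds\Big\}\ge e^{-\rho T}\chi(z_0)>0 .
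$$

In the first case $g\ge\bar g$. In the second, the left side stays positive with $g_n$ in place of $\bar g$ for large $n$, by monotone convergence. So $u(0,Y_0)>0$, that is, $\hat y(0)<e^{z_0+x_0-c'T}$. $\Box$

With $c=0$, the theorem shows that $\Lambda$ cannot be increased in Theorem 3.3 for any constant $\mu_C$ and $\sigma$. For $\lambda>\Lambda$, Corollary 3.4 and Theorem 4.2 give the largest growth rate of $\hat y$ under Assumption-[S], over all horizons, convex $G'$ and wages with $a'/a\le\lambda$. It is the root $c$ of $\Lambda_c+\gamma c=\lambda$, and $c\sim\sigma\sqrt{2\lambda}$ as $\lambda\to\infty$.

**Corollary 4.3.**

- (i) *For all constants $0<\sigma^2\le\mu_C$ there is a model that satisfies the assumptions of [5], including (1.1), and whose boundary is not non-increasing.*
- (ii) *Consider the models with given constants $\mu_C$, $\mu_F>0$, $\sigma$, with constant $w$ and $r$, convex $G'$ and $\bar\mu=-f_C'/f_C$. The boundary is non-increasing in all of them if and only if $\sigma^2\le2\mu_C+\mu_F$.*

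**Proof:** For (i), apply Theorem 4.2 to (2.4) with $c=0$ and $\lambda>\Lambda$. The function $G'$ in (4.1) is convex and strictly decreasing to zero, and $G'(0)f_C(T)=1$.

In (ii), $h$ has the exact growth rate $\lambda=-\bar\mu$, and $-\bar\mu\le\Lambda$ is equivalent to $\sigma^2\le2\mu_C+\mu_F$. Apply Theorem 3.3 if this holds. Otherwise apply Theorem 4.2, whose wage is then $w\equiv1$. $\Box$

**Remark 4.4.** Point (i) contradicts Proposition 4.2(i) and Theorem 4.3(i) of [5]. The gap is in the inequality that precedes formula (4.3) there. An infimum over stopping times that may use the path on $[s_1,s_2]$ is bounded from below by the infimum over the smaller class that may not.

Equality in $(1.1)_3$ is not the cause. Once $T$ and $n$ are fixed, we can change $f_C$ on $[0,T)$ so as to add $\varepsilon' e^{-\lambda(T-t)}$ to $h$. This makes $(1.1)_3$ strict, and for small $\varepsilon'>0$ both bounds on $\hat y$ in the proof remain valid.

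## 5 Prescribing the investment boundary

We now allow all positive continuous wages. For the construction we need

**Assumption-[G]** $\quad G'$ is convex, strictly decreasing and $C^2$ on $(0,\infty)$, and $y^2G'''(y)$ is bounded.

The scrap values (4.1) qualify. Under Assumption-[G], $g>0$ on $(0,\infty)$ and $y^2g''$ is bounded. Also $0\le yg'\le g$ by concavity.

The construction starts from one boundary that is known to be regular.

**Lemma 5.1.** *Under Assumptions-[A], [S], [G], if $a\equiv1$ in (2.3), then $\log\hat y$ is locally Lipschitz on $[0,T)$.*

**Proof:** Fix $S<T$. By Lemma 4.1, $\hat y$ is bounded away from zero on $[0,S]$. It is finite, since $\tau=T$ has positive payoff for large $y$. By Corollary 3.4 with $\lambda=0$, $e^{-ct}\hat y(t)$ is non-increasing for large $c$. It remains to prove $\hat y(t-\delta)\le e^{c_1\delta}\hat y(t)$ for $\delta\le t\le S$ and small $\delta$, with a constant $c_1$.

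The problem is time-homogeneous. Start $Y$ at time $0$ from $y>\hat y(t)$, with time to go $\ell:=T-t$. Let $\tau$ be the optimal time and

$$A:=\{\tau=\ell\}=\{Y_s>\hat y(t+s)\text{ for all }s<\ell\}.$$

Since $u(t,y)>0$,

$$
Q:=E\{g(Y_\ell)\mathbf 1_A\}>E\int_0^\tau\phi(Y_s)\,ds .
$$

Weighting the probability by $Y_\ell^{-\gamma}$ adds a negative drift to $B$, which makes $A$ less likely. Hence

$$E\{Y_\ell^{-\gamma}\mathbf 1_A\}\le E\{Y_\ell^{-\gamma}\}P(A)\le\kappa P(A).$$

By Markov's inequality, given $A$, the variable $Y_\ell$ exceeds a fixed positive constant with probability at least $1/2$. So $P(A)\le\kappa Q$. These constants do not depend on $t$ or $y$.

Now start from $e^{c_1\delta}y$ with time to go $\ell+\delta$. Stop at $\tau$ off $A$, and at $\ell+\delta$ on $A$. By Assumption-[S], the expected cost up to $\tau$ is at most $e^{-\gamma c_1\delta}Q$. The expected cost after $\ell$ is at most $\kappa\delta E\{Y_\ell^{-\gamma}\mathbf 1_A\}$. By Itô's formula, the expected terminal reward is at least $Q-\kappa\delta P(A)$. Thus

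$$u(t-\delta,e^{c_1\delta}y)\ge Q\,(1-e^{-\gamma c_1\delta}-\kappa\delta),$$

with $\kappa$ independent of $c_1\ge0$. This is positive for $c_1=2\kappa/\gamma$ and small $\delta$. Let $y\downarrow\hat y(t)$. $\Box$

In the rest of the paper we use the coordinate $x=(\log y+mt)/\sigma$, in which the state is a standard Brownian motion. We regard $u$, $h$ and $\phi$ as functions of $(t,x)$ and write $\hat b$ for the boundary in this coordinate. The interest rate plays no further role, and $r$ now denotes a time. For a continuous curve $b$ and $t\le s\le S<T$, set

$$
X^t_s:=\max_{t\le r\le s}\,[b(r)+B_s-B_r],\qquad J(t):=E\Big\{u(S,X^t_S)-\int_t^Sh(s,X^t_s)\,ds\Big\}. \tag{5.1}
$$

Thus $X^t$ is Brownian motion started on $b$ at time $t$ and reflected at $b$. If $b(S)=\hat b(S)$, Lemma A.1 says that $b$ is the boundary exactly when $J\equiv0$.

Let $\omega$ be positive and non-decreasing on $(0,T]$. We consider positive curves $\bar y$ with

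$$
|\log\bar y(t)-\log\bar y(s)|\le\kappa\sqrt{|t-s|}\;\omega(|t-s|). \tag{5.2}
$$

We call $\omega$ a *Dini function* if $\int_0^T\omega(\delta)\,d\delta/\delta<\infty$.

**Theorem 5.2.** *Fix all data except the wage, subject to Assumptions-[A], [S], [G]. Let $T_1<T$, and let $\bar y$ satisfy (5.2) on $[0,T_1]$ with a Dini function $\omega$. Then there is a positive continuous wage on $[0,T]$ for which $\hat y=\bar y$ on $[0,T_1]$.*

**Proof:** Fix $T_1<T_2<S<T$ and put $a:=1$ on $[T_2,T]$. This determines $u$ and $\hat b$ from time $T_2$ on. Let $b$ correspond to $\bar y$ on $[0,T_1]$, equal $\hat b$ on $[T_2,S]$, and be affine in between. By Lemma 5.1, $b$ satisfies the hypothesis of Lemma A.2 with the Dini function $\kappa(\omega(\delta)+\sqrt\delta)$.

In the original variable, Assumption-[S] gives

$$\gamma\phi(y)\le-y\phi'(y)\le2\phi(y/2)\le\kappa y^{-\gamma}.$$

So $-\phi_x(s,x)$ is continuous, positive and bounded on $\{x\ge b(s)\}$. Together with the bound on $yg'$ and (2.1), the same estimate shows that $u(S,\cdot)$ is Lipschitz on $[b(S),\infty)$.

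Apply Lemma A.2 to $u(S,\cdot)$ and to $-\phi(s,\cdot)$. It provides non-negative functions $k_*(t)$ and $k(t,s)$, continuous for $t<S$ and $t<s$ respectively, such that $k(t,s)\le\kappa(s-t)^{-1/2}$ and

$$
E\{u(S,X^t_S)\}=\int_t^Sk_*(r)\,dr,\qquad E\{\phi(s,X^t_s)\}=\phi(s,b(s))-\int_t^sk(r,s)\,dr .
$$

Let $a$ be any continuous extension to $[0,T]$. Insert these formulas in (5.1) with $h=a\phi$. Fubini's theorem gives

$$
J(t)=\int_t^S\Big[k_*(r)+\int_r^Sk(r,s)a(s)\,ds-a(r)\phi(r,b(r))\Big]dr .
$$

So we must solve

$$
a(t)\,\phi(t,b(t))=k_*(t)+\int_t^Sk(t,s)\,a(s)\,ds,\qquad 0\le t<S. \tag{5.3}
$$

By Lemma A.1, $a=1$ solves (5.3) on $[T_2,S)$. On $[0,T_2]$, (5.3) is a linear Volterra equation of the second kind with a weakly singular kernel. Its forcing term $k_*(t)+\int_{T_2}^Sk(t,s)\,ds$ is continuous. Successive approximation gives a unique continuous solution. Since (5.3) already holds at $T_2$, this solution has $a(T_2)=1$.

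Suppose that $a$ has a zero, and let $t^*$ be the largest one. Then $a>0$ on $(t^*,S]$. By Lemma A.2(iii), $k(t^*,s)>0$ for $s$ near $t^*$. So the right side of (5.3) is positive at $t^*$, a contradiction.

Hence $a>0$, and (2.3) defines a wage. For this wage $J\equiv0$, so $\hat b=b$ on $[0,S]$ by Lemma A.1. $\Box$

If $\sigma^2\le\mu_C$, all these models satisfy (1.1). So (1.1) allows boundaries that increase, oscillate or are nowhere differentiable on $[0,T_1]$. On the other hand, some decreasing curves are never boundaries.

**Theorem 5.3.** *Suppose that $\omega$ is not a Dini function and that $\sqrt\delta\,\omega(\delta)$ is concave. Then the curve $\bar y(t):=\exp(-\sqrt t\,\omega(t))$, with $\bar y(0):=1$, satisfies (5.2). There is no model satisfying Assumption-[A], with constant $\mu_C$ and $\sigma$, in which $\hat y=\bar y$ on an interval $[0,T_1]$ with $T_1>0$.*

**Proof:** Subadditivity of $\sqrt t\,\omega(t)$ gives (5.2). The corresponding curve $b(t)=(mt-\sqrt t\,\omega(t))/\sigma$ is convex. Its slope at $0$ is $-\infty$, since otherwise $\omega(t)\le\kappa\sqrt t$ would be a Dini function.

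Suppose that $\hat b=b$ on $[0,S]$. Reduce $S$ so that on $[0,S]$ the curve $b$ is decreasing and $-b(t)\ge\sqrt t\,\omega(t)/(2\sigma)$.

By Lemma A.1, $J(0)=J(\delta)$. Since $X^0_s\ge X^\delta_s$ for $s\ge\delta$ and $h$ decreases in $x$,

$$
E\{u(S,X^0_S)-u(S,X^\delta_S)\}\le E\int_0^\delta h(s,X^0_s)\,ds\le\kappa\delta. \tag{5.4}
$$

Let $\Psi(x):=u(S,(x\vee1)\wedge2)$. It is not constant, because $b(S)<1$. Both $\Psi$ and $u(S,\cdot)-\Psi$ are non-decreasing. The curve $b$ is Lipschitz on $[S_0,S]$ for every $S_0>0$. So Lemma A.2(i), with $s=S$, gives a function $k\ge0$ on $(0,S)$, and (5.4) implies

$$\int_0^\delta k(t)\,dt\le\kappa\delta. \tag{5.5}$$

Now consider equation (A.1). The measure $d\Psi$ is carried by $[1,2]$ and $b\le0$, so $k^0\ge\varepsilon>0$ on $(0,S/2]$. As $b$ is decreasing, $-\mathcal Nk\ge0$. Hence $k\ge\varepsilon$ a.e. on $(0,S/2)$. Using (A.1) once more,

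$$
k(t)\ge\varepsilon\int_t^{S/2}N\big(r-t,\,b(t)-b(r)\big)\,dr\qquad\text{for a.e. }t<S/2 .
$$

By Fatou's lemma, the lower limit of this integral as $t\downarrow0$ is at least $\int_0^{S/2}N(r,-b(r))\,dr$. The ratio $-b(r)/\sqrt r$ is bounded, and it is at least $\omega(r)/(2\sigma)$. So $N(r,-b(r))$ is at least a positive multiple of $\omega(r)/r$, and the last integral is infinite. This contradicts (5.5). $\Box$

## Appendix A. Reflection and first passage review

The first lemma is a version of the integral equation of [6] and [12]. The notation is that of (5.1).

**Lemma A.1.** *Under Assumption-[A] with constant $\mu_C$ and $\sigma$, let $b$ be continuous on $[S_0,S]$, with $b(S)=\hat b(S)$. Then $b=\hat b$ on $[S_0,S]$ if and only if $J=0$ on $[S_0,S]$.*

**Proof:** Suppose that $J=0$. Let $X_s:=x+B_s-B_t$, and define $U(t,x)$ like $J(t)$, with $X^{t,x}:=X\vee X^t$ in place of $X^t$. Then $U(S,\cdot)=u(S,\cdot)$. For $t<S$ we have $U(t,x)=0$ if $x\le b(t)$. Otherwise $U(t,x)>0$, because $h$ is strictly decreasing in $x$. For a stopping time $\tau\in[t,S]$, the strong Markov property of the reflected process gives

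$$
U(t,x)=E\Big\{U(\tau,X^{t,x}_\tau)-\int_t^\tau h(s,X^{t,x}_s)\,ds\Big\}\ge E\Big\{u(S,X_S)\mathbf 1_{\{\tau=S\}}-\int_t^\tau h(s,X_s)\,ds\Big\}.
$$

Equality holds for $\tau=\inf\{s\ge t:X_s\le b(s)\}\wedge S$. So $U=u$, and $b=\hat b$.

Conversely, let $b=\hat b$. Write $X^t_s=b(t)+B_s-B_t+\ell_s$, where $\ell$ is continuous and increases only when $X^t=b$. Let $X^\varepsilon$ be the same process with $\varepsilon\lfloor\ell_s/\varepsilon\rfloor$ in place of $\ell_s$.

The process $X^\varepsilon$ is Brownian between finitely many jumps. Each jump goes from $b-\varepsilon$ to $b$ and leaves $u$ equal to zero. By (2.2), $u-\int h$ along $X^\varepsilon$ is a supermartingale starting from zero.

The process $X^\varepsilon+\varepsilon$ stays above $b$, and its jumps increase $u$. So $u-\int h$ along it is a submartingale with non-negative initial value.

Both processes tend to $X^t$ as $\varepsilon\downarrow0$. Bounded convergence gives $J(t)\le0\le J(t)$. $\Box$

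Let $p(\delta,z)$ be the centred Gaussian density with variance $\delta$, and put $N(\delta,z):=\frac z\delta\,p(\delta,z)$. For smooth curves, equation (A.1) below is classical (cf. [14]).

**Lemma A.2.** *Let $|b(t)-b(r)|\le\sqrt{|t-r|}\,\omega(|t-r|)$ on $[S_0,S]$, with a Dini function $\omega$. Let $s\in(S_0,S]$, and let $\Psi$ be bounded, continuous and non-decreasing on $[b(s),\infty)$.*

(i) *There is $k\ge0$ such that $E\{\Psi(X^t_s)\}=\Psi(b(s))+\int_t^sk(r)\,dr$ for $t\in[S_0,s]$. Almost everywhere,*

$$
k=k^0-\mathcal Nk, \tag{A.1}
$$

*where*

$$
k^0(t):=\int_{b(s)}^\infty N(s-t,x-b(t))\,d\Psi(x),\qquad \mathcal Nk(t):=\int_t^sN(r-t,b(r)-b(t))\,k(r)\,dr .
$$

(ii) *If $d\Psi=\psi\,dx$ with $\psi$ bounded, then $k$ may be taken continuous on $[S_0,s)$, with $k(t)\le\kappa\|\psi\|_\infty(s-t)^{-1/2}$.*

(iii) *If $\psi=\psi(s,x)$ is bounded and jointly continuous, then $k=k(t,s)$ is jointly continuous for $t<s$, and $\sqrt{s-t}\,k(t,s)\to\psi(t,b(t))/\sqrt{2\pi}$ as $s\downarrow t$.*

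**Proof:** For $x>b(s)$, run the Brownian path $r\mapsto x+B_r-B_s$ backwards from $r=s$. It meets $b$ during $[t,s]$ exactly when $X^t_s\ge x$. Let $\mu_x$ be the law of its first meeting time, and $\mu:=\int\mu_x\,d\Psi(x)$. Then

$$E\{\Psi(X^t_s)\}-\Psi(b(s))=\mu([t,s]).$$

The left side is continuous in $t$, so the finite measure $\mu$ has no atoms. For $z<b(t)$, the strong Markov property gives

$$\int p(s-t,x-z)\,d\Psi(x)=\int_t^sp(r-t,b(r)-z)\,\mu(dr).$$

Differentiating at $z=b(t)-\varepsilon$, we get

$$
\int N(s-t,x-b(t)+\varepsilon)\,d\Psi(x)=\int_t^sN(r-t,b(r)-b(t)+\varepsilon)\,\mu(dr). \tag{A.2}
$$

Split the last kernel into $N(r-t,\varepsilon)$ and a remainder. The function $N(\cdot,\varepsilon)$ is a probability density on $(0,\infty)$ that concentrates at $0$ as $\varepsilon\downarrow0$. Since $|\partial_zN(\delta,z)|\le\delta^{-3/2}$, the remainder is bounded by the integrable kernel $\omega(r-t)/(r-t)$. It converges to $N(r-t,b(r)-b(t))$.

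Integrate (A.2) in $t$ against a continuous function with compact support in $(S_0,s)$, and let $\varepsilon\downarrow0$. We obtain

$$\mu(dt)=\Big[k^0(t)-\int_t^sN(r-t,b(r)-b(t))\,\mu(dr)\Big]dt,$$

which proves (i).

The kernel of $\mathcal N$ is also bounded by $\omega(r-t)/(r-t)$. So, for large $\beta$, $\mathcal N$ is a contraction on $L^1(e^{-\beta(s-t)}dt)$, and (A.1) has only one integrable solution.

Next let $\beta\ge0$ and $|f(r)|\le e^{\beta(s-r)}(s-r)^{-1/2}$. Put $d:=s-t$. Splitting the integral at its midpoint gives

$$
|\mathcal Nf(t)|\le\frac{e^{\beta d}}{\sqrt d}\Big[\sqrt2\int_0^de^{-\beta\delta}\,\frac{\omega(\delta)}\delta\,d\delta+2\sqrt2\,\omega(d)\,e^{-\beta d/2}\Big]. \tag{A.3}
$$

Since $\omega(0+)=0$, the bracket is at most $1/2$ for large $\beta$, uniformly in $d$. Moreover $\mathcal N$ preserves continuity of such functions, in $t$ or in $(t,s)$. Indeed, small neighbourhoods of $r=t$ and $r=s$ contribute little to the integral, locally uniformly.

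If $d\Psi=\psi\,dx$, then

$$
\sqrt d\;k^0(t)=\int_{(b(s)-b(t))/\sqrt d}^\infty\psi\big(b(t)+z\sqrt d\big)\,z\,p(1,z)\,dz. \tag{A.4}
$$

So $|k^0(t)|\le\|\psi\|_\infty d^{-1/2}$. By its definition $k^0$ is continuous in $t$, and jointly continuous in case (iii). Hence the series $\sum_j(-\mathcal N)^jk^0$ converges to $k$, with the stated bound and continuity.

Finally, let $s\downarrow t$. By (A.3) with $\beta=0$, $\sqrt d\,\mathcal Nk\to0$. In case (iii) the right side of (A.4) tends to $\psi(t,b(t))/\sqrt{2\pi}$. $\Box$
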